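# Optimal convergence order of iterations that separate the three parts of the generalized Hermitian and skew-Hermitian splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) method writes $A=G+K+S$, but solves with $K$ and $S$ together. We determine how fast a stationary one-step iteration can be if it applies only functions of $G$, $K$ and $S$ separately, at most $N\ge2$ of them in succession. Over all problems with $I\preceq G\preceq\kappa I$, $0\preceq K\preceq\nu I$ and $S$ skew-Hermitian, where $\kappa,\nu\ge1$, the best worst-case spectral radius $\rho_N$ satisfies
$$1-\rho_N\asymp\min\Big\{1,\ \frac{N^2}{\min(\kappa,\nu)},\ \frac{N}{\sqrt{\max(\kappa,\nu)}}\Big\}$$
with absolute constants. For fixed $N$, the TGHSS order $1/\sqrt\kappa$ therefore survives the separation exactly when $\nu=O(\sqrt\kappa)$. The optimal order is attained by an explicit method that solves with only two of the three parts.

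**Keywords:** HSS; GHSS; TGHSS; three-operator splitting; optimal convergence factor; Markov's inequality.

**2010 AMS Subject Classification:** 65F10; 41A17

## 1. Introduction

We study stationary iterations for
$$Ax=b, \tag{1}$$
where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part $H$ and a skew-Hermitian part $S$. The HSS method of Bai, Golub and Ng [4] alternates between solves with $\alpha I+H$ and $\alpha I+S$. Benzi [5] wrote $H=G+K$, with both terms positive semidefinite, and moved $K$ into the second solve. Aghazadeh, Khojasteh Salkuyeh and Bastani [1] gave each half-step of this GHSS method its own parameter and obtained the TGHSS method.

The second TGHSS system has the matrix $\beta I+S+K$. In general it is neither Hermitian nor shifted skew-Hermitian, and in [1] it is solved by an inner GMRES iteration. Since $A$ has already been cut into three structured parts, it is natural to give $K$ a solve and a parameter of its own. We ask how much of the convergence speed can then be kept, if the formula and its parameters are chosen as well as possible.

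Three-factor iterations go back to Douglas [10]. Douglas, Kellogg and Varga [11] considered alternating direction iterations for several matrices, and Hundsdorfer [13] studied the stability of the Douglas scheme through its scalar model. For two monotone operators, tight contraction factors of Douglas–Rachford methods are known [7, 12]. Ryu [16] proved that three maximal monotone operators admit no splitting built from resolvents alone that stores a single vector. Malitsky and Tam [14] and Morin, Banert and Giselsson [15] found the minimal storage for methods that evaluate each operator once. These storage theorems do not bound the speed of one-vector methods for matrices with known norms. Such methods exist, for example that of Davis and Yin [9]. Lower bounds on speed are known for stationary methods applied to a single Hermitian matrix [2], and square-root lower bounds are known for convex sums with proximal access [18].

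In this paper we find the optimal order for the three-part problem, in terms of the bounds on $G$ and $K$ and the length of the formula. We allow arbitrary functions of each part, including exponentials and solves with any shifts. The main new ingredient is an obstruction that needs all three parts and already occurs for matrices of order three. When $G$ and $K$ have the same size $\kappa$, it limits every formula of fixed length to the factor $1-O(1/\kappa)$, whereas TGHSS achieves $1-2/(\sqrt\kappa+1)$. A matching method shows that the bound has the right order in all parameters. To our knowledge this optimal order has not been determined before.

We write $\langle x,y\rangle=x^*y$, and $\|\cdot\|$ is the Euclidean norm. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $X\succeq0$ we put $\|x\|_X^2=\langle x,Xx\rangle$. The spectral radius of $X$ is $\rho(X)$.

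Section 2 defines the class of iterations, proves the two matching bounds and treats commuting $G$ and $K$. Section 3 applies the results to the two types of model problem in [1]. Section 4 contains the conclusions.

## 2. Description and analysis of the methods

### 2.1 The TGHSS method and separated iterations

The TGHSS iteration is
$$\begin{cases}(\alpha I+G)x_{k+\frac12}=(\alpha I-S-K)x_k+b,\\ (\beta I+S+K)x_{k+1}=(\beta I-G)x_{k+\frac12}+b.\end{cases}$$
We take $G$ positive definite and scale (1) so that $G\succeq I$. For $\kappa,\nu\ge1$, let $\mathcal C(\kappa,\nu)$ be the set of triples $(G,K,S)$, of any order, such that
$$I\preceq G\preceq\kappa I,\qquad 0\preceq K\preceq\nu I,\qquad S^*=-S.$$
On this class, TGHSS with $\alpha=\beta=\sqrt\kappa$ has spectral radius at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever $\nu$ is [1, 5].

An *expression of depth at most $N$* is a finite linear combination of products of at most $N$ factors. Each factor is a function of just one of the normal matrices $G$, $K$, $S$. The functions and coefficients are arbitrary and may be complex. They may depend on $\kappa$, $\nu$ and $N$, but not on the triple. A *separated iteration of depth $N$* is
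$$x_{k+1}=x_k+Q(b-Ax_k),\qquad T=I-QA, \tag{2}$$
where $Q$ is such an expression. Any iteration $x_{k+1}=Tx_k+Qb$ that fixes $A^{-1}b$ for every $b$ has this form. For example, the three-factor choice
$$Q=2\alpha^2(\alpha I+S)^{-1}(\alpha I+K)^{-1}(\alpha I+G)^{-1} \tag{3}$$
has depth three. We want to determine
$$\rho_N(\kappa,\nu)=\inf_Q\ \sup_{(G,K,S)\in\mathcal C(\kappa,\nu)}\rho(I-QA),$$
where $Q$ ranges over expressions of depth at most $N$. Throughout,
$$\ell=\min(\kappa,\nu),\qquad L=\max(\kappa,\nu),\qquad \Phi=\min\Big\{1,\frac{N^2}{\ell},\frac N{\sqrt L}\Big\}.$$

### 2.2 A bound for all separated iterations

We use Markov's inequality [6]: a polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$. It extends to complex coefficients by applying it to $\operatorname{Re}(\lambda q)$ with $|\lambda|=1$.

**Lemma 2.1.** *Let $q(s,\sigma)$ be a polynomial of degree at most $d$ in each variable, with $|q|\le C$ on $[0,1]^2$. Then, for all complex $s,\sigma$ and all $j,k\ge0$,*
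$$|\partial_s^j\partial_\sigma^kq(s,\sigma)|\le C(2d^2)^{j+k}\exp\big(2d^2(|s|+|\sigma|)\big).$$

*Proof.* Repeated use of Markov's inequality bounds each derivative of total order $m$ at the origin by $C(2d^2)^m$. Insert these bounds into the Taylor series of $\partial_s^j\partial_\sigma^kq$. ∎

We apply the lemma to coefficients of the characteristic polynomial of $QA$. The variables are the angles between the eigenvectors of the three parts, while their eigenvalues stay fixed.

**Theorem 2.2.** *Let (2) be a separated iteration of depth $N$.*

(i) *If $\ell>1$, some triple of order three in $\mathcal C(\kappa,\nu)$, with $\|S\|\le\ell$, satisfies*
$$\rho(T)\ge1-\frac{60(N+1)^2}{\ell-1}.$$

(ii) *If $L>1$, some triple of order two in $\mathcal C(\kappa,\nu)$, with $\|S\|\le L$, satisfies*
$$\rho(T)\ge1-\frac{7(N+1)}{\sqrt{L-1}}.$$

*Proof.* (i) Put $d=N+1$, $t=\ell-1$ and $\eta=d^2/t$. We may assume $\eta\le1/30$, since otherwise the claim is trivial. In particular $t\ge1$. Define
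$$u_1=(\sin\theta,0,\cos\theta)^T,\quad u_2=(-\sin\theta,0,\cos\theta)^T,\quad u_3=(0,\sin\varphi,\cos\varphi)^T,$$
and, with $P_j=u_ju_j^T$, let
$$G=I+tP_1,\qquad K=tP_2,\qquad S=\mathrm itP_3. \tag{4}$$
For real $\theta,\varphi$ this triple lies in $\mathcal C(\kappa,\nu)$. We may assume that $\rho(T)\le1$ for all real angles.

*Step 1: two bounded polynomials.* Each function of $G$, $K$ or $S$ is a linear combination of $I$ and the corresponding $P_j$, with coefficients independent of the angles. Hence $Q$ is a fixed noncommutative polynomial in $P_1,P_2,P_3$, and $F=I-T=QA$ is one of degree at most $d$. These polynomials also define $Q$, $A$ and $F$ for complex angles. For all angles,
$$\operatorname{rank}F\le\operatorname{rank}A. \tag{5}$$

Let $s=\sin^2\theta$ and $\sigma=\sin^2\varphi$. Then
$$u_j^Tu_j=1,\qquad u_1^Tu_2=1-2s,\qquad u_1^Tu_3=u_2^Tu_3=\cos\theta\cos\varphi.$$
The trace of a product of $m\ge1$ of the $P_j$ is a cyclic product of $m$ such numbers. The last number occurs an even number of times, and its square is $(1-s)(1-\sigma)$. Therefore
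$$c_1=\operatorname{tr}F,\qquad c_2=\tfrac12\big((\operatorname{tr}F)^2-\operatorname{tr}F^2\big)$$
are polynomials in $s,\sigma$, of degrees at most $d$ and $2d$ in each variable. They are the first two elementary symmetric functions of the eigenvalues of $F$. For real angles those eigenvalues lie in $|z-1|\le1$, so
$$|c_1-3|\le3,\qquad |c_2|\le12\qquad\text{on }[0,1]^2.$$

*Step 2: points where $A$ is singular.* Since $P_1+P_2=\operatorname{diag}(2s,0,2-2s)$, we have $A=(1+2ts)\oplus A'$, where $A'$ has order two and
$$\det A'=1+2t(1-s)+\mathrm it+2\mathrm it^2(1-s)\sigma.$$
The first block vanishes at $s_0=-1/(2t)$. The block $A'$ is singular at
$$\sigma=\hat\sigma(s):=\frac{\mathrm i}{t}+\frac{\mathrm i-t}{2t^2(1-s)}.$$
Put $\sigma_0=\hat\sigma(0)$ and $\sigma_1=\hat\sigma(s_0)$. Then
$$|\sigma_0|,|\sigma_1|\le\frac2t,\qquad |\sigma_0-\sigma_1|=\frac{|\mathrm i-t|}{2t^2(2t+1)}\le\frac1{2t^2}. \tag{6}$$

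*Step 3: four values of $c_2$.* At $\theta=\varphi=0$ all three $P_j$ equal $\operatorname{diag}(0,0,1)$. Thus $F=\operatorname{diag}(f,f,g)$, where $f$ is the constant term of the polynomial $F$. At this point $\rho(T)\ge1-|f|$, so it suffices to prove $|f|\le60\eta$. We may assume $f\ne0$. We have
$$c_1(0,0)=2f+g,\qquad c_2(0,0)=f^2+2fg.$$

When $\varphi=0$, every $P_j$ annihilates the second coordinate vector, so $f$ is an eigenvalue of $F$. When $\theta=0$, the same holds with the first coordinate vector. At $(s_0,0)$ and at $(0,\sigma_0)$ the matrix $F$ is also singular, by (5). Its eigenvalues at these two points are therefore $f$, $0$ and $c_1-f$. With
$$\Delta_1=c_1(s_0,0)-c_1(0,0),\qquad \Delta_2=c_1(0,\sigma_0)-c_1(0,0),$$
this gives
$$c_2(s_0,0)=f(f+g+\Delta_1),\qquad c_2(0,\sigma_0)=f(f+g+\Delta_2).$$
At $(s_0,\sigma_1)$ both blocks of $A$ are singular. Hence $\operatorname{rank}F\le1$ and $c_2(s_0,\sigma_1)=0$. In the alternating sum of the four values, $g$ cancels:
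$$c_2(s_0,\sigma_1)-c_2(s_0,0)-c_2(0,\sigma_0)+c_2(0,0)=-f^2-f(\Delta_1+\Delta_2). \tag{7}$$

*Step 4: estimates.* On the set $|s|\le1/(2t)$, $|\sigma|\le2/t$, the exponential in Lemma 2.1 is at most $\exp(20\eta)<2$ for both $c_1-3$ and $c_2$. On this set, therefore,
$$|\partial_sc_1|,|\partial_\sigma c_1|\le12d^2,\qquad |\partial_\sigma c_2|\le192d^2,\qquad |\partial_s\partial_\sigma c_2|\le1536d^4.$$
By (6), $|\Delta_1|+|\Delta_2|\le30\eta$. The left side of (7) equals
$$\big[c_2(s_0,\sigma_1)-c_2(s_0,0)-c_2(0,\sigma_1)+c_2(0,0)\big]+\big[c_2(0,\sigma_1)-c_2(0,\sigma_0)\big].$$
The first bracket has modulus at most $1536d^4|s_0\sigma_1|\le1536\eta^2$. The second has modulus at most $96d^2/t^2\le96\eta^2$. Thus
$$|f|^2\le30\eta|f|+1632\eta^2,$$
which forces $|f|\le60\eta$.

(ii) Now put $t=L-1$ and $\eta=d^2/t$. We may assume $\eta\le1/9$. Let $P$ and $P'$ be the orthogonal projections onto $(0,1)^T$ and $(\sin\varphi,\cos\varphi)^T$. Take $(G,K)=(I+tP,0)$ if $L=\kappa$, and $(G,K)=(I,tP)$ otherwise. Take $S=\mathrm itP'$. Again we may assume $\rho(T)\le1$ for all real $\varphi$.

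The trace of a product of $m\ge1$ factors $P,P'$ is $(1-\sigma)^j$ with $j\le m/2$. So $\det F=\frac12((\operatorname{tr}F)^2-\operatorname{tr}F^2)$ is a polynomial in $\sigma$ of degree at most $d$, and it is bounded by $4$ on $[0,1]$. It vanishes at the zero of
$$\det A=1+t+\mathrm it+\mathrm it^2\sigma,$$
which has modulus at most $3/t$. Lemma 2.1 gives
$$|\det F(0)|\le4\cdot2d^2\exp(6\eta)\cdot\frac3t\le48\eta.$$
Hence $F(0)$ has an eigenvalue of modulus at most $7\sqrt\eta$. ∎

Part (ii) is a square-root bound of the familiar kind, compare [18]. Part (i) is specific to three parts.

*Remark 1.* The spectra of $G$, $K$ and $S$ are constant along each test family. The theorem therefore holds even if $Q$ is tuned to these complete spectra. It also holds for real triples of twice the order, because the real form of a complex triple is unitarily similar to the direct sum of that triple and its conjugate.

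*Remark 2.* Iterating in a transformed variable does not help. Consider
$$z_{k+1}=Tz_k+Cb,\qquad x_k=Dz_k+Eb,\qquad z_k\in\mathbb C^n,$$
where $T$ has depth at most $N+1$, the expressions $C,D,E$ have finite depth, and fixed points yield the solution of (1). Theorem 2.2 remains true, and only (5) needs a new proof.

We may assume $\rho(T)<1$ for real angles. Then $A(DF^{-1}C+E)=I$, so
$$\begin{bmatrix}F&C\\AD&I-AE\end{bmatrix}$$
has rank $n$. Its minors are entire functions of the angles, so its rank is at most $n$ for complex angles. If $y^TA=0$, then $(0,y^T)$ lies in its row space. Hence $n\ge\operatorname{rank}F+(n-\operatorname{rank}A)$, which is (5).

### 2.3 A separated iteration of optimal order

Let $(W,Z)=(G,K)$ if $\kappa\ge\nu$, and $(W,Z)=(K,G)$ otherwise. Then
$$0\preceq W\preceq LI,\qquad 0\preceq Z\preceq\ell I,\qquad W+Z\succeq I.$$
The inner loop below combines the Davis–Yin step [9] with the two-sequence form of Nesterov acceleration [3, 8]. It is restarted at every outer step, so only $x_k$ is carried forward.

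**Algorithm 1: one step of a separated iteration of depth $N\ge2$**

1. Set $M=\lfloor(N+4)/3\rfloor$, $\gamma=\min\{1,40/M\}$ and $\tau=\min\{1/(\gamma\ell),1/\sqrt L\}$.
2. Set $r=b-Ax_k$ and $p_0=\xi_0=0$.
3. For $j=0,\dots,M-1$, compute
$$\begin{aligned}y_j&=(I+\tau W)^{-1}p_j,\\ v_j&=(1-\gamma)\xi_j+\gamma y_j,\\ w_j&=(I+\tau S)^{-1}\big(2y_j-p_j+\tau(r-Zv_j)\big),\\ p_{j+1}&=p_j+w_j-y_j,\\ \xi_{j+1}&=(1-\gamma)\xi_j+\gamma w_j.\end{aligned}$$
4. Set $x_{k+1}=x_k+\frac1M\sum_{j=0}^{M-1}y_j$.

We have $y_0=0$. By induction, for $j\ge1$ the map $r\mapsto y_j$ has depth at most $3j-1$. So the algorithm has the form (2), with depth at most $3M-4\le N$. Note that $M\ge2$ and $M\ge N/3$, and that no system with $Z$ is solved.

The inner loop has the fixed point $y=v=w=\xi=A^{-1}r$, $p=(I+\tau W)A^{-1}r$. After subtracting it, the iteration matrix $T$ can be described as follows. If step 3 is run with $r=0$ from
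$$p_0=(I+\tau W)e,\qquad \xi_0=e, \tag{8}$$
then $Te=\bar y$. Here and below, a bar denotes the mean over $j=0,\dots,M-1$.

**Lemma 2.3.** *Let $r=0$, $0<\gamma\le1$, $\tau>0$ and $\gamma\tau\ell\le1$. Put $\omega=\tau(1-\gamma)/\gamma$. Then*
$$\|p_{j+1}\|^2+\frac\tau\gamma\|\xi_{j+1}\|_Z^2\le\|p_j\|^2+\omega\|\xi_j\|_Z^2-2\tau\|y_j\|_W^2-\tau\|v_j\|_Z^2. \tag{9}$$

*Proof.* We omit the index $j$. The two solves give
$$p=y+\tau Wy,\qquad y-w=\tau(Wy+Sw+Zv).$$
Since $\operatorname{Re}\langle Sw,w\rangle=0$, it follows that
$$\operatorname{Re}\langle p,y-w\rangle=\|y-w\|^2+\tau\|y\|_W^2+\tau\operatorname{Re}\langle Zv,w\rangle.$$
Hence
$$\|p_{j+1}\|^2=\|p\|^2-\|y-w\|^2-2\tau\|y\|_W^2-2\tau\operatorname{Re}\langle Zv,w\rangle. \tag{10}$$
Next, $\xi_{j+1}=v+\gamma(w-y)$, so
$$\|\xi_{j+1}\|_Z^2=\|v\|_Z^2+2\gamma\operatorname{Re}\langle Zv,w-y\rangle+\gamma^2\|w-y\|_Z^2.$$
From $\|\xi-v\|_Z^2\ge0$ and $(1-\gamma)\xi=v-\gamma y$ we get
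$$(1-\gamma)\|\xi\|_Z^2\ge(1+\gamma)\|v\|_Z^2-2\gamma\operatorname{Re}\langle Zv,y\rangle.$$
Subtracting and multiplying by $\tau/\gamma$ gives
$$\frac\tau\gamma\|\xi_{j+1}\|_Z^2-\omega\|\xi\|_Z^2\le-\tau\|v\|_Z^2+2\tau\operatorname{Re}\langle Zv,w\rangle+\gamma\tau\ell\|w-y\|^2.$$
Adding this to (10) proves (9). ∎

The restart can increase the energy in (9). The next lemma shows that averaging gains enough to pay for this. It uses the dilation theorem of Sz.-Nagy [17]: for every contraction $R$ on a Hilbert space, there is a unitary operator $U$ on a larger space such that $R^j$ is the compression of $U^j$ for all $j\ge0$.

**Lemma 2.4.** *Let $|\cdot|$ be the seminorm of a positive semidefinite Hermitian form on a finite-dimensional space. Let $R$ be linear with $|Rz|\le|z|$ for all $z$. If $z_j=R^jz_0$ and $M\ge2$, then*
$$|\bar z|^2\le|z_0|^2-\frac\Lambda{16},\qquad\text{where }\ \Lambda=|z_0|^2-|z_M|^2+|z_M-z_0|^2.$$

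*Proof.* By passing to a quotient space we may assume that $|\cdot|$ is a norm. Let $U$ be a unitary dilation of $R$, and put $a_j=|U^jz_0-z_0|$. Then
$$a_M^2=2|z_0|^2-2\operatorname{Re}(z_M,z_0)=\Lambda,\qquad a_M\le a_j+a_{M-j}.$$
The vector $\bar z$ is the projection of the mean of the vectors $U^jz_0$, which all have the same length. Therefore
$$|z_0|^2-|\bar z|^2\ge\frac1{M^2}\sum_{j=1}^{M-1}(M-j)a_j^2.$$
By the Cauchy–Schwarz inequality,
$$(M-j)a_j^2+ja_{M-j}^2\ge\frac{j(M-j)}M\,a_M^2.$$
Summing over $j$ gives $\sum_j(M-j)a_j^2\ge(M^2-1)\Lambda/12$. Finally, $(M^2-1)/(12M^2)\ge1/16$. ∎

**Theorem 2.5.** *Let $N\ge2$. For every triple in $\mathcal C(\kappa,\nu)$, the iteration matrix of Algorithm 1 satisfies*
$$\rho(T)\le1-\frac{\Phi}{40000}.$$

*Proof.* Start from (8), and put $z_j=(p_j,\xi_j)$ and $|z_j|^2=\|p_j\|^2+\omega\|\xi_j\|_Z^2$. Since $\omega\le\tau/\gamma$, Lemma 2.3 shows that the inner step satisfies the hypothesis of Lemma 2.4. Define a norm on $\mathbb C^n$ by
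$$\|e\|_*^2=\|(I+\tau W)e\|^2+\omega\|e\|_Z^2.$$
Then $\|e\|_*=|z_0|$ and $\|Te\|_*^2=\|\bar p\|^2+\omega\|\bar y\|_Z^2$. Summing (9) and using convexity gives
$$2\|\bar y\|_W^2+\|\bar v\|_Z^2\le\frac{|z_0|^2-|z_M|^2}{\tau M}. \tag{11}$$

We first bound $\|\bar y\|_Z$. The recurrences imply
$$y_j=v_j+\frac{1-\gamma}\gamma(\xi_{j+1}-\xi_j)-(1-\gamma)(p_{j+1}-p_j).$$
Put $\zeta=(1-\gamma)/(\gamma M)=\omega/(\tau M)$. The choice of $\gamma$ gives $\zeta\le1/40$. Averaging the last identity, we find
$$\bar y=\bar v+\zeta(\xi_M-\xi_0)-\frac{1-\gamma}M(p_M-p_0).$$
Since $\gamma\tau\ell\le1$, we have $(1-\gamma)^2\ell/M^2\le\zeta/(\tau M)$. Together with (11) this yields
$$\sqrt{\tau M}\,\|\bar y\|_Z\le\big(|z_0|^2-|z_M|^2\big)^{1/2}+\sqrt\zeta\,\sqrt\omega\,\|\xi_M-\xi_0\|_Z+\sqrt\zeta\,\|p_M-p_0\|.$$
By the Cauchy–Schwarz inequality,
$$\|\bar y\|_Z^2\le\frac{(1+2\zeta)\Lambda}{\tau M}\le\frac{1.05\,\Lambda}{\tau M},\qquad \omega\|\bar y\|_Z^2\le1.05\,\zeta\Lambda\le\frac\Lambda{32}. \tag{12}$$
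Because $\|\bar p\|\le|\bar z|$, Lemma 2.4 now gives
$$\|Te\|_*^2\le\|e\|_*^2-\frac\Lambda{32}. \tag{13}$$

It remains to bound $\Lambda$ from below. From $\bar p=(I+\tau W)\bar y$, $W+Z\succeq I$ and $W^2\preceq LW$ we obtain
$$\|\bar p\|^2\le(1+2\tau+\tau^2L)\|\bar y\|_W^2+\|\bar y\|_Z^2.$$
Let $J=\max\{1,\ell/M^2,\sqrt L/M\}$. The choice of $\gamma$ and $\tau$ gives $1/(\tau M)\le40J$ and $\tau L/M\le J$. By (11) and (12),
$$\|Te\|_*^2\le\Big(\frac{1.55}{\tau M}+\frac1M+\frac{\tau L}{2M}+\frac1{32}\Big)\Lambda\le64J\Lambda.$$
With (13), this shows that $\|e\|_*^2\ge\big(1+\frac1{2048J}\big)\|Te\|_*^2$. Since $M\ge N/3$, we have $J\le9/\Phi$. Hence
$$\rho(T)\le\Big(1+\frac\Phi{18432}\Big)^{-1/2}\le1-\frac\Phi{40000}.\qquad∎$$

**Corollary 2.6.** *For all $\kappa,\nu\ge1$ and $N\ge2$,*
$$\frac\Phi{40000}\le1-\rho_N(\kappa,\nu)\le270\,\Phi.$$

*Proof.* The first inequality is Theorem 2.5. For $\ell\ge2$, Theorem 2.2(i) gives $1-\rho_N\le270N^2/\ell$. For $L\ge2$, part (ii) gives $1-\rho_N\le15N/\sqrt L$. If $\ell<2$ or $L<2$, the corresponding bound follows from $1-\rho_N\le1$. ∎

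For fixed $N\ge2$, the corollary gives four regimes.

| Size of $K$ | Order of $1-\rho_N$ |
|---|---|
| $1\le\nu\le\sqrt\kappa$ | $\kappa^{-1/2}$ |
| $\sqrt\kappa\le\nu\le\kappa$ | $\nu^{-1}$ |
| $\kappa\le\nu\le\kappa^2$ | $\kappa^{-1}$ |
| $\nu\ge\kappa^2$ | $\nu^{-1/2}$ |

TGHSS guarantees the order $\kappa^{-1/2}$ in every row. For $\nu=\kappa$, a separated iteration needs depth of order $\kappa^{1/4}$ to match one TGHSS step.

*Remark 3.* Theorem 2.2(i) depends on carrying only one vector. Let $\nu\le\kappa$, and run the inner loop with $\tau=\gamma=\kappa^{-1/2}$ and no restarts. The errors satisfy $\|p_j\|^2\le4\|y_j\|_G^2$. By (9), the quantity $\|p_j\|^2+\|\xi_j\|_K^2$ is then multiplied at each step by at most $1-1/(2\sqrt\kappa)$.

### 2.4 Commuting Hermitian parts

Theorem 2.2(i) also depends on $GK\ne KG$. The next result concerns the Douglas scheme (3). No commutativity is required of $S$.

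**Theorem 2.7.** *Let $G,K\succeq0$ commute, let $H=G+K$ be positive definite, and let $S^*=-S$. Then iteration (2) with the choice (3) converges for every $\alpha>0$. If in addition $(G,K,S)\in\mathcal C(\kappa,\kappa)$ and $\alpha=\kappa^{2/3}$, then $\rho(T)\le1-\frac12\kappa^{-2/3}$.*

*Proof.* Put $D=(\alpha I+G)(\alpha I+K)$ and $U=(\alpha I-S)(\alpha I+S)^{-1}$. The matrix $U$ is unitary, and
$$(\alpha I+S)T(\alpha I+S)^{-1}=I-\alpha D^{-1}(H+\alpha I)-\alpha D^{-1}(H-\alpha I)U.$$
Use an orthonormal basis in which $G=\operatorname{diag}(g_j)$ and $K=\operatorname{diag}(k_j)$. Let $h_j=g_j+k_j$ and $d_j=(\alpha+g_j)(\alpha+k_j)$. Every eigenvalue $\lambda$ of $T$ satisfies
$$\Big|\lambda-1+\frac{\alpha(h_j+\alpha)}{d_j}\Big|\le\frac{\alpha|h_j-\alpha|}{d_j}$$
for some $j$. Otherwise an eigenvector $x$ of the transformed matrix would satisfy $\|x\|<\|Ux\|$.

The $j$th disc has a diameter with endpoints $1-2\alpha h_j/d_j$ and $1-2\alpha^2/d_j$. Since $d_j\ge\alpha(\alpha+h_j)$, both endpoints lie in
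$$\Big[-1+\frac{2\min(\alpha,h_j)}{\alpha+h_j},\ 1-\frac{2\alpha\min(\alpha,h_j)}{d_j}\Big]\subset(-1,1).$$
This proves convergence.

Now let $\alpha=\kappa^{2/3}$. If $1\le h_j\le\alpha$, then $d_j\le4\alpha^2$. If $\alpha\le h_j\le2\kappa$, then $d_j\le4\kappa^2=4\alpha^3$. In both cases the two fractions in the interval are at least $1/(2\alpha)$. ∎

*Remark 4.* Without commutativity, (3) can diverge. Take $\alpha=1$ and
$$G=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad K=\begin{bmatrix}k&0\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Then $\operatorname{tr}(QA)=\frac18\big(k+9+\frac7{k+1}\big)$. This exceeds $4$ for $k\ge23$, and then $\rho(T)>1$.

## 3. Examples

The following examples are analytical. Theorem 2.5 applies to each individual matrix below. Theorem 2.2 concerns the class with the same spectral bounds, and does not say that these particular matrices are worst cases.

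### 3.1 Image restoration problem

Let $B$ be a blurring matrix and let $0<\mu^2\le1/2$. The augmented Tikhonov matrix is
$$A=\begin{bmatrix}I&B\\-B^T&\mu^2I\end{bmatrix}.$$
Two splittings of it are used in [1]. The first has $K=\operatorname{diag}(\mu^2I,0)$ and the second has $G=\mu^2I$. After division by $\mu^2$, they give $(\kappa,\nu)=(\mu^{-2}-1,1)$ and $(\kappa,\nu)=(1,\mu^{-2}-1)$ respectively.

In both cases $\ell=1$. Algorithm 1 with $N=2$ therefore has spectral radius at most $1-c\mu$ for every $B$, where $c>0$ is an absolute constant. Moreover, $G$ and $K$ commute, so (3) converges for every $\alpha>0$.

### 3.2 Convection-diffusion problem

Consider $-\epsilon\Delta u+q\cdot\nabla u+p(x)u=f$ on the unit cube with homogeneous Dirichlet conditions. Let $q$ be constant and let $0\le p(x)\le p_{\max}$. Discretize by centered differences with mesh size $h\le1/2$, and let $G$, $K$, $S$ be the diffusion, reaction and convection matrices.

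The extreme eigenvalues of $G$ are $12\epsilon h^{-2}\sin^2(\pi h/2)$ and $12\epsilon h^{-2}\cos^2(\pi h/2)$. Hence $\sqrt\kappa=\cot(\pi h/2)$, and the condition $\nu\le\sqrt\kappa$ becomes
$$p_{\max}\le\frac{6\epsilon\sin(\pi h)}{h^2}\approx\frac{6\pi\epsilon}h.$$
Under this condition, Algorithm 1 with $N=2$ has spectral radius at most $1-ch$ for every $q$, which is the order guaranteed by TGHSS. If $p_{\max}h/\epsilon\to\infty$ as $h\to0$, no separated iteration of fixed depth can guarantee that order from the spectral bounds alone.

## 4. Conclusion

We have determined, up to absolute constants, the optimal worst-case convergence factor on $\mathcal C(\kappa,\nu)$ of stationary one-step iterations that treat $G$, $K$ and $S$ separately. The result holds for every depth $N\ge2$. At fixed depth, the joint solve with $K$ and $S$ in TGHSS can be avoided without losing the order $\kappa^{-1/2}$ exactly when $\nu=O(\sqrt\kappa)$. A separate solve with the smaller Hermitian part never improves the worst-case order.

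The constants in Corollary 2.6 are far apart, and we have not tried to optimize them. The lower bounds do not cover Krylov acceleration or other methods that carry several vectors between steps.
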